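# A Short Proof that Importance-Weighted Partial Models Evaluate Policies Consistently

Claude

*Autonomous unpublished manuscript*

## Abstract

Chaudhari, Thomas and da Silva (2023) showed that a Markov model fitted to importance-weighted observations consistently estimates a policy's expected return, even when the observations are not Markov. Their route identifies the return of a limiting model and then passes to the limit. We give a proof that needs neither step. Adding up the Bellman equations of the fitted model shows that its return equals the per-decision importance sampling estimate plus an explicit correction. The correction measures the imbalance between weighted arrivals and departures at each observation, and it vanishes by the law of large numbers. The proof uses no matrix inverse, no uniqueness argument and no continuity of the return, and it allows episodes of unbounded length.

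**Keywords:** Off-Policy Evaluation, Partial Observability, Importance Sampling

## 1. Introduction

A policy is often evaluated by fitting a model to logged data and running the policy in that model. When the log contains only observations of a hidden state, the fitted model depends on the policy that produced the log, and its predictions can stay wrong however much data is collected. Chaudhari et al. (2023) correct this by fitting the model to importance-weighted counts. They prove that the resulting *importance-weighted partial model* (IWPM) converges to the model that on-policy data would give (their Theorem 3). Their main result is that its return converges to the true return (their Theorem 4). Chaudhari et al. (2024) prove the analogous results for reward processes over abstract states.

Both papers reach the main result through a property of the limiting model: although it misrepresents the dynamics, it has the correct return for the policy that defines it.[^1] This route needs a proof of that property, and then a proof that convergence of the model carries over to its return.

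In this paper, we compute the return of the fitted model directly. A single summation expresses it as an importance sampling estimate plus a correction (Lemma 2). The law of large numbers gives convergence of the model (Theorem 3). Together with the standard bound on absorption times, it also removes the correction (Theorem 4). The strong law is the only limit theorem used, and no result of the two papers is assumed.

[^1]: Occupancy-weighted models over observations go back at least to Singh et al. (1994). Pavse and Hanna (2023) prove a discounted return-preservation result for abstractions that respect rewards. More recently, van der Laan and Kallus (2026) analyze occupancy-weighted fitted Q-evaluation in discounted problems by a contraction argument.

## 2. Problem Setup

**Environment:** Let $M$ be a Markov decision process with an arbitrary hidden state space, seen through a finite observation set $\mathcal O$ and controlled through a finite action set $\mathcal A$.[^2] A policy $\pi$ chooses action $a$ at observation $o$ with probability $\pi(o,a)$. An episode is a sequence $(O_0,A_0,R_0,\dots,O_T)$ ending in a terminal symbol $O_T=\bot\notin\mathcal O$. We want the return $J(\pi_e;M)=\mathbb E_{\pi_e}\sum_{t<T}R_t$ of an evaluation policy $\pi_e$. The problem is episodic in the sense that

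$$\mathbb E_{\pi_e}[T]<\infty,\qquad \mathbb E_{\pi_e}\sum_{t<T}|R_t|<\infty. \tag{1}$$

These conditions make the expected counts and rewards that define the limiting model finite. They hold, in particular, for a bounded horizon and bounded rewards.

The data are $n$ independent episodes from a behavior policy $\pi_b$. We need only the following consequence of the support assumption of Chaudhari et al. (2023).

**Assumption 1** *If $\pi_b(o,a)=0$, then $\pi_e(o,a)=0$.*

**The Estimator:** Let $\mathbf 1_t\{o,a,o'\}$ indicate that $(O_t,A_t,O_{t+1})=(o,a,o')$, and let $\rho_t=\prod_{j=0}^t\pi_e(O_j,A_j)/\pi_b(O_j,A_j)$.[^3] With a superscript $i$ marking the episode, define

$$N_n(o,a,o')=\frac1n\sum_{i=1}^n\sum_{t<T^i}\rho^i_t\,\mathbf 1^i_t\{o,a,o'\},\qquad
W_n(o,a,o')=\frac1n\sum_{i=1}^n\sum_{t<T^i}\rho^i_t\,\mathbf 1^i_t\{o,a,o'\}R^i_t .$$

Put $N_n(o,a)=\sum_{o'}N_n(o,a,o')$, and let $d_n$ be the empirical distribution of $O_0$. The IWPM $\hat M_n$ starts from $d_n$, runs until it reaches $\bot$, and has transitions and rewards

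$$\hat p_n(o,a,o')=\frac{N_n(o,a,o')}{N_n(o,a)},\qquad \hat R_n(o,a,o')=\frac{W_n(o,a,o')}{N_n(o,a,o')}. \tag{2}$$

A pair with zero count is sent to $\bot$, and a transition with zero count has reward zero. Section 5 shows that the limiting return does not depend on this convention.

**Notation:** The variable $o'$ ranges over $\mathcal O\cup\{\bot\}$, while $o$ and $u$ range over $\mathcal O$. The population versions of the statistics are

$$N(o,a,o')=\mathbb E_{\pi_e}\sum_{t<T}\mathbf 1_t\{o,a,o'\},\quad W(o,a,o')=\mathbb E_{\pi_e}\sum_{t<T}\mathbf 1_t\{o,a,o'\}R_t,\quad d(o)=\Pr(O_0=o),$$

and $N(o,a)=\sum_{o'}N(o,a,o')$. Using them in (2) gives $\hat M^{(\pi_e)}_\infty$, the model fitted to unlimited data from $\pi_e$.

[^2]: Chaudhari et al. (2023) call both sets discrete, and their 2024 paper takes the model's state set to be finite. Theorem 4 is false for countably infinite $\mathcal O$ (Section 3). Countably infinite $\mathcal A$ is covered in Section 5.

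[^3]: The 2023 paper defines $\rho_t$ as the likelihood ratio of the history but prints the product from $j=1$. Since time starts at $0$, that ratio includes the factor $j=0$, as in the 2024 paper.

## 3. Challenges Arising from Loops in the Model

Merging hidden states creates loops that the environment does not have. Two examples show what a proof must therefore handle. Neither is used in our argument.

**Incorrect Dynamics:** Suppose there is one observation and one action, and every episode has two steps with reward $1$ each. The fitted model terminates with probability $1/2$ at each step. Its return is correctly $2$, but its episodes have unbounded length, and its first two steps earn only $3/2$ in expectation. So the model cannot be matched to the environment one time step at a time.

**Convergent Entries with Divergent Returns:** Now allow infinitely many observations. An episode draws $k\geq1$ with probability $2^{-k}$, shows observation $k$ for two steps with reward $1$ each, and ends. Every policy has return $2$. Let $\pi_b$ be uniform on $\{a,b\}$, and let $\pi_e(k,b)=8^{-k}$.

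Let $\tau_k$ be the index of the first episode showing $k$. Since $\mathbb E\tau_k=2^k$, Markov's inequality and the Borel–Cantelli lemma give $\tau_k\le4^k$ for all large $k$, almost surely. The logged actions are independent of the observations, so almost surely infinitely many of the episodes $\tau_k$ have action sequence $(a,b)$.

For such a $k$ and $n=\tau_k$, action $a$ at $k$ always loops in the model, and action $b$ always terminates. The model therefore values $k$ at $8^k$. All other values are nonnegative, so $J(\pi_e;\hat M_n)\ge 8^k/\tau_k\ge2^k$ for infinitely many $k$. Each entry of the model converges, yet the return is unbounded. A proof must use the finiteness of $\mathcal O$ to limit how long the model runs.

## 4. Our Approach: Summing the Bellman Equations

We compare the model's return with the per-decision importance sampling estimate (Precup et al., 2000),

$$G_n=\frac1n\sum_{i=1}^n\sum_{t<T^i}\rho^i_tR^i_t=\sum_{o,a,o'}W_n(o,a,o').$$

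An observation is entered either at the start of an episode or by a transition. Define its weighted *arrival count*, and the *imbalance* between arrivals and departures, by

$$I_n(o)=d_n(o)+\sum_{u,a}N_n(u,a,o),\qquad \Delta_n(o,a)=\pi_e(o,a)I_n(o)-N_n(o,a).$$

The imbalance accounts for the whole difference between the two estimates, on any dataset.

**Lemma 2** *Suppose that $\hat M_n$, run with $\pi_e$, has finite expected episode length from every initial pair $(o,a)$. Let $Q_n(o,a)$ be its expected return from that pair. Then*

$$J(\pi_e;\hat M_n)=G_n+\sum_{o,a}\Delta_n(o,a)\,Q_n(o,a). \tag{3}$$

The right side of (3) is the doubly robust estimator of Jiang and Li (2016) and Thomas and Brunskill (2016), evaluated with the model's own action values. The idea that a suitably fitted regression equals its doubly robust correction is known from the missing-data literature (Bang and Robins, 2005; Kang and Schafer, 2007; Robins et al., 2007). It also underlies targeted off-policy estimators (Bibaut et al., 2019). Our contribution is to observe that the IWPM already has this property, and that this gives a direct proof of its consistency.

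The next two results are those of Chaudhari et al. (2023), with their original numbers.

**Theorem 3** *Almost surely, every entry of $\hat M_n$ converges to the corresponding entry of $\hat M_\infty^{(\pi_e)}$.*

**Theorem 4** *Almost surely, $J(\pi_e;\hat M_n)$ is well defined for all large $n$ and converges to $J(\pi_e;M)$.*

Theorem 4 follows from (3) because $G_n$ tends to the true return, $\Delta_n$ tends to zero, and $Q_n$ stays bounded. The Appendix gives the three proofs in full.

## 5. Comparison and Scope

**Comparison with the Earlier Route:** We compare with the chain of results in the main texts of Chaudhari et al. (2023, 2024), whose appendices were not available to us. The shortest complete argument we know along that chain has five steps. Here $P$ is the limiting model's transition matrix on $\mathcal O$ under $\pi_e$.

1. The weighted statistics converge.
2. The true expected visit counts $\mu$ balance arrivals and departures, that is, $\mu=d+\mu P$.
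3. The model terminates.
4. The limiting model's visit counts solve the same linear system. The solution is unique, so they equal $\mu$, and matching the rewards shows that this model has the true return.
5. Models near the limit also terminate, and their returns vary continuously, by continuity of matrix inversion.

Our proof keeps the first three steps, with the third applied to the fitted model. It replaces the last two by the finite sum in Lemma 2. It never considers the visit counts of a model or the return of the limiting model.

**By-products:** The conclusion of step 4 becomes a corollary. Run our proof with $N,W,d$ in place of $N_n,W_n,d_n$. The imbalance is then exactly zero, so (3) reads $J(\pi_e;\hat M^{(\pi_e)}_\infty)=J(\pi_e;M)$. Consistency of the unweighted on-policy model is the case $\pi_b=\pi_e$ of Theorem 4.

**Countably Many Actions:** The original support assumption gives an $\varepsilon>0$ such that $\pi_b(o,a)\ge\varepsilon$ whenever $\pi_e(o,a)>0$. Then $\pi_e$ uses at most $1/\varepsilon$ actions at each observation. All other pairs have zero weighted count and are never chosen by $\pi_e$. They can be omitted from every sum, and the proof is unchanged.

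**Several Behavior Policies:** Chaudhari et al. (2023) remark that the data may come from several policies. Let the episodes be independent, each drawn from a prespecified policy satisfying Assumption 1 and weighted accordingly. Every episode then has the same expected contribution to $N_n$, $W_n$ and $d_n$. Only the appeal to the strong law changes. For finitely many policies, apply it to each policy's episodes separately. For an arbitrary sequence of policies with a common $\varepsilon$, bounded horizon and bounded rewards, use the strong law for independent, uniformly bounded variables.

**Zero Counts:** Almost surely, for all large $n$, the supports of $N_n$ and $d_n$ equal those of $N$ and $d$ (Appendix A.2). Starting from $d_n$, the model then reaches only observations that $\pi_e$ visits with positive probability in $M$. Every action that $\pi_e$ can choose there has positive count. The default entries in (2) are thus never used, and Theorem 4 holds for any choice of them.

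## 6. Conclusion

The return of an importance-weighted partial model is an importance sampling estimate plus a term that records how far the weighted counts are from balancing. Expected counts balance whether or not the observations are Markov. This explains why the misspecified model evaluates the policy correctly, and it proves consistency without evaluating the limiting model.

## Appendix A. Proofs

### A.1 Proof of Lemma 2

Put $V_n(o)=\sum_a\pi_e(o,a)Q_n(o,a)$ and $V_n(\bot)=0$. Conditioning on the model's first step gives the Bellman equation

$$Q_n(o,a)=\sum_{o'}\hat p_n(o,a,o')\big[\hat R_n(o,a,o')+V_n(o')\big].$$

Multiply by $N_n(o,a)$, which clears the denominators in (2), and sum over $(o,a)$. Terms with zero count vanish on both sides, and we obtain

$$\sum_{o,a}N_n(o,a)Q_n(o,a)=G_n+\sum_o\big[I_n(o)-d_n(o)\big]V_n(o).$$

Now $\sum_o d_n(o)V_n(o)=J(\pi_e;\hat M_n)$ and $\sum_oI_n(o)V_n(o)=\sum_{o,a}\pi_e(o,a)I_n(o)Q_n(o,a)$. Rearranging gives (3). ∎

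### A.2 Proof of Theorem 3

Consider the full history up to $R_t$ and $O_{t+1}$, hidden states included, on the event $t<T$. Its laws under the two policies differ only in the probabilities of $A_0,\dots,A_t$. By Assumption 1, $\rho_t$ is the density of its law under $\pi_e$ with respect to its law under $\pi_b$. Hence, for nonnegative functions $f_t$ of these histories,

$$\mathbb E_{\pi_b}\sum_{t<T}\rho_tf_t=\mathbb E_{\pi_e}\sum_{t<T}f_t .$$

Take $f_t$ to be $\mathbf 1_t\{o,a,o'\}$, and then its product with the positive or negative part of $R_t$. The expectations are finite by (1). So $N_n,W_n,d_n$ are averages of independent, identically distributed, integrable variables with means $N,W,d$. The strong law gives

$$N_n\to N,\qquad W_n\to W,\qquad d_n\to d\qquad\text{almost surely.} \tag{4}$$

Every ratio in (2) whose limiting denominator is positive therefore converges. A count with mean zero is nonnegative, so it is almost surely zero for all $n$. In that case both models use the same default entry. ∎

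### A.3 Proof of Theorem 4

Work on the probability-one event on which (4) holds and all counts with mean zero vanish. We treat the three quantities in (3) in turn.

**$G_n$ tends to the true return.** By (4), $G_n\to\sum_{o,a,o'}W(o,a,o')=J(\pi_e;M)$.

**$\Delta_n$ tends to zero.** By (4), $I_n(o)\to I(o):=d(o)+\sum_{u,a}N(u,a,o)$, which is the expected number of visits to $o$ under $\pi_e$. At each visit, $\pi_e$ chooses $a$ with probability $\pi_e(o,a)$. Thus $N(o,a)=\pi_e(o,a)I(o)$, and $\Delta_n(o,a)\to0$.

**$Q_n$ stays bounded.** From a pair with $N(o,a)=0$, the model terminates at once. A pair with $N(o,a)>0$ occurs in some complete observation–action sequence of positive probability under $\pi_e$, because $T$ is almost surely finite and there are only countably many finite sequences. Fix one such sequence, and take its part from $(o,a)$ to $\bot$.

Every action on this route has $\pi_e>0$, and every transition has $N>0$. By Theorem 3, the probability that $\hat M_n$ follows the route from $(o,a)$ has a positive limit. There are finitely many pairs, so there exist $m$ and $\delta>0$ such that, for all large $n$, the model terminates within $m$ steps with probability at least $\delta$ from every pair.

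The model then survives $jm$ steps with probability at most $(1-\delta)^j$, so its expected episode length is at most $m/\delta$. Its rewards converge by Theorem 3, and are therefore bounded in absolute value by some $C$. Hence $|Q_n|\le Cm/\delta$.

Lemma 2 thus applies for all large $n$, and (3) gives $J(\pi_e;\hat M_n)\to J(\pi_e;M)$. ∎
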